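\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{protocol}{Protocol}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Constant regret and superexperts when only anomalies are reported}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fraud and intrusion detection, anomalies are reported late and normal observations are never confirmed. The learner cannot tell which of its labels are final, and the known methods for delayed feedback do not give constant regret. We show that constant regret is still possible. If at most $\sigma$ anomalies await a report at any time, then in every $\eta$-mixable binary game the regret to $N$ experts is $O(\sigma\eta^{-1}\ln N)$, however long the delays are. Recomputing the Aggregating Algorithm after each report gives linear regret even for $\sigma=1$. We give an efficient algorithm for square-loss and for log-loss with anomaly probabilities at most $1/2$, and we find the minimax regret against superexperts up to an absolute constant. For square-loss we also allow arbitrary repeated revisions of real-valued labels. Constant regret is possible if their outstanding error is bounded in $\ell_q$ for some $q<2$, and impossible for $q=2$.
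\end{abstract}

\section{Introduction}

A fraudulent payment is discovered when the cardholder disputes it, and a breach may be found months after the intrusion. Until then both are recorded as normal, like the many observations that really are normal. A system that learns from such a record works with labels of which a few are wrong, and it does not know which.

We study this problem within prediction with expert advice. When outcomes are revealed at once and the game is $\eta$-mixable, the Aggregating Algorithm (AA) \cite{vovk90,vovk01} loses at most $\eta^{-1}\ln N$ more than the best of $N$ experts, whatever the number of steps. Fixed-share and Variable-share \cite{hw} extend this to {\em superexperts}, which change from one expert to another over time.

Dzhamtyrova and Maple \cite{dm} used these algorithms to combine anomaly detectors. They argued that feedback is cheap in this field, because an analyst need only list the times of the anomalies. In their protocol, however, each list is complete for its pack of observations, so it also certifies the rest of the pack as normal. Their bounds concern the sum of the average losses over packs. We ask what can be guaranteed for the cumulative loss when the times of anomalies are the only feedback and no list is known to be complete.

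The theory of delayed feedback does not answer this question. In that theory the regret is multiplied by the delay \cite{wo}, by the size of the largest pack \cite{packs}, or by the largest number of missing labels \cite{joulani}. Recent refinements for curved losses are given in \cite{qiu,ryab}. All these methods know which labels are missing. In our problem every normal label is missing forever. If reports have a known deadline, one can wait for it, but then the multiplier is the deadline, however rare the anomalies are.

Reports of positive labels alone have been studied in advertising under stochastic assumptions \cite{chapelle,vernade}. The closest worst-case result is that of Bar-On and Mansour \cite{baron}, who let an adversary revise past feedback. For bounded losses and at most $\sigma$ wrong labels at a time, their bound after $T$ steps is $O(\sqrt{\sigma T\ln N})$. Forecast combination with revised outcomes is considered in \cite{kim}, with a regret bound for the version of the outcomes that the learner observes. One can also charge a unit of regret for each label that was ever wrong, but there may be linearly many of those.

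In this paper we remove the dependence on $T$. The regret is governed by the number of labels that are wrong {\em at the same time}. Up to an absolute constant, $\sigma$ errors in unknown places cost no more than $\sigma$ missing labels in known places.

\section{Contributions}

The first contribution is the regret bound $158\sigma\eta^{-1}\ln N$ for every mixable binary game when only anomalies are reported (Theorem~\ref{th:main}). It covers the unbounded log-loss and arbitrary priors. It yields the minimax regret against superexperts for log-loss and square-loss, up to an absolute constant (Corollary~\ref{cor:minimax}). To our knowledge these are the first worst-case bounds for this kind of feedback that grow more slowly than $\sqrt T$.

The second contribution is an efficient algorithm with the same order of regret, for square-loss and for log-loss with experts' probabilities at most $1/2$ (Theorem~\ref{th:alg}). It has a Fixed-share version. A new algorithm is needed, because the AA applied to the current record has linear regret (Theorem~\ref{th:aa}).

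The third contribution concerns square-loss with labels that can be revised in either direction and any number of times. The regret is constant when the outstanding error is bounded in $\ell_q$ with $q<2$, and is of order $\ln T$ for $q=2$ (Theorems~\ref{th:rev} and~\ref{th:two}). We deduce a bound of the Variable-share type and a strategy that does not need to know $\sigma$.

The proofs use several known ideas. These are best-fit scheduling of intervals \cite{fn}, defensive forecasting and the supermartingale form of mixability \cite{ckzv}, minimax duality \cite{aabr}, abstaining experts \cite{fssw}, and the view of Fixed-share as a prior on superexperts \cite{vovk99}. Lemma~\ref{lem:hedge} is a pathwise relative, in the spirit of \cite{acciaio}, of Garsia's inequality for compensators \cite{garsia}. Lemma~\ref{lem:prob} is an analogue for hidden delays of the merging of e-values at a known lag \cite{hz}. A comparison of Bernoulli and Poisson likelihoods also appears in \cite{vernade}, and the estimator in Lemma~\ref{lem:entropy} is related to quantisation with side information \cite{mst}.

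\section{Framework}

A {\em binary game} has outcomes $y\in\{0,1\}$, a compact metric space $\Gamma$ of predictions, and a loss $\lambda(y,\gamma)\in[0,\infty]$ that is continuous in $\gamma$. We assume that some prediction has finite loss on both outcomes. The game is {\em $\eta$-mixable} if for all $\gamma',\gamma''\in\Gamma$ and $x\in[0,1]$ there is $\gamma\in\Gamma$ such that
\begin{equation}\label{eq:mix}
e^{-\eta\lambda(y,\gamma)}\ge(1-x)e^{-\eta\lambda(y,\gamma')}+xe^{-\eta\lambda(y,\gamma'')},\qquad y=0,1.
\end{equation}
The main examples have $\Gamma=[0,1]$. They are {\em log-loss} $-y\ln\gamma-(1-y)\ln(1-\gamma)$, with $\eta=1$, and {\em square-loss} $(y-\gamma)^2$, with $\eta=2$ \cite{vovk01}. A step $s$ with $y_s=1$ is an {\em anomaly}.

\begin{protocol}[Prediction with expert advice when only anomalies are reported]\label{pr:anom}~
\begin{tabbing}
\quad\=\kill
FOR $t=1,2,\ldots$\\
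\> Experts $\mathcal E_i$ output $\xi_t(i)\in\Gamma$\\
\> Learner outputs $\gamma_t\in\Gamma$\\
\> Nature chooses $y_t\in\{0,1\}$ in secret\\
\> Nature reports any set of anomalies $s\le t$ that it has not reported before\\
END FOR
\end{tabbing}
\end{protocol}

Let $\rho_s\in[s,\infty]$ be the step at which anomaly $s$ is reported. The {\em backlog} is at most $\sigma$, where $\sigma\ge1$ is an integer, if every step belongs to at most $\sigma$ of the intervals $[s,\rho_s]$. Nothing else is assumed. In particular, reports may come out of order or never come.

Losses are always computed on the true outcomes:
\[
L_T=\sum_{t=1}^T\lambda(y_t,\gamma_t),\qquad L_T(\mathcal E_i)=\sum_{t=1}^T\lambda(y_t,\xi_t(i)).
\]
The {\em regret} to $\mathcal E_i$ is their difference. The experts have positive prior weights $w_0(i)$ that sum to one. Given $N\ge2$ base experts, a {\em superexpert} $\mathcal S$ is a sequence $i_1,\dots,i_T$ of their indices. It predicts $\xi_t(i_t)$, and it has a {\em switch} at step $t$ if $i_t\ne i_{t-1}$. Our strategies are deterministic, so nature may react to their predictions.

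The pack protocol of \cite{dm} is a special case, with $\sigma$ a bound on the number of anomalies in one pack. Our results therefore give it guarantees on the cumulative loss that do not involve the sizes of the packs.

\section{Aggregating Algorithm on recorded labels}

The obvious approach treats every unreported step as normal and recomputes the weights after each report. It gives $\mathcal E_i$ a weight proportional to $e^{-\eta'\tilde L(i)}$, where $\tilde L(i)$ is the loss of $\mathcal E_i$ on the current record. The prediction of the AA for log-loss is the weighted mean of the experts' predictions. For square-loss it is $(1-g(1)+g(0))/2$, where $e^{-\eta g(y)}$ is the weighted mean of $e^{-\eta\lambda(y,\xi_t(i))}$. With packs, a small enough $\eta'$ gives constant regret \cite{packs}. Here no fixed value does.

\begin{theorem}\label{th:aa}
For log-loss or square-loss and any $\eta'>0$, there is a play of Protocol~\ref{pr:anom} with backlog one and two experts predicting in $[1/4,1/2]$ on which this strategy has regret $\Omega(T)$.
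\end{theorem}

The learner pays for an anomaly under the weights it holds when the anomaly occurs, but corrects the weights it holds when the report comes. Nature can move the weights in between at almost no cost.

\section{Competing with superexperts when only anomalies are reported}

Our algorithm keeps $\sigma$ weight vectors, which we call {\em colours}. Each colour proposes a probability and the learner predicts the largest proposal. The colour that made it treats the step as normal. When an anomaly is reported, it is credited to a colour that has received no report since the anomaly occurred. This need not be the colour that made the prediction. Each colour also builds up a {\em reserve} while its weights move, and the reserve pays for the late correction.

An expert's prediction enters through the ratio
\begin{equation}\label{eq:ratio}
r(\xi,\gamma)=1+\frac{\xi-\gamma}{2}\ \text{ for square-loss},\qquad
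r(\xi,\gamma)=1+\frac{\xi-\gamma}{6\gamma(1-\gamma)}\ \text{ for log-loss}.
\end{equation}
For log-loss the algorithm requires $\xi_t(i)\in(0,1/2]$. Ties between colours go to the smaller index.

\begin{protocol}[Aggregation with reserves]\label{pr:alg}~
\begin{tabbing}
\qquad\=\quad\=\quad\=\kill
Input: backlog bound $\sigma$, prior $w_0$; put $\kappa=1/26$\\
1\> $w^c(i):=w_0(i)$, \ $S^c:=0$, \ $e^c:=0$ \ for $c=1,\dots,\sigma$\\
2\> FOR $t=1,2,\ldots$\\
3\>\> read $\xi_t(i)$ and put $a_i(\gamma):=\sqrt{r(\xi_t(i),\gamma)}-1$\\
4\>\> put $\Theta^c(\gamma):=2\kappa\sum_i w^c(i)a_i(\gamma)-S^c/2$\\
5\>\> predict the least $\gamma_t\ge0$ such that $\max_c\Theta^c(\gamma_t)\le0$\\
6\>\> choose $c=c_t$ maximising $\Theta^c(\gamma_t)$ and, with $a_i=a_i(\gamma_t)$, update\\
7\>\>\> $S^c:=(1+\gamma_t/2)S^c+(\kappa/2)\gamma_t\sum_iw^c(i)a_i^2$\\
8\>\>\> $w^c(i):=w^c(i)\bigl(1-\kappa\gamma_t(2a_i+a_i^2/2)\bigr)$\\
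9\>\> FOR each anomaly $s$ reported at step $t$, in increasing order\\
10\>\>\> among the colours with $e^c<s$ choose $c$ with the largest $e^c$; set $e^c:=t$\\
11\>\>\> $w^c(i):=w^c(i)\,r(\xi_s(i),\gamma_s)^\kappa$, \ $S^c:=0$\\
12\>\> END FOR\\
13\> END FOR
\end{tabbing}
\end{protocol}

Each $\Theta^c$ is continuous and decreasing up to $\gamma=\max_i\xi_t(i)$, where it is non-positive. For log-loss it tends to $+\infty$ as $\gamma\to0$. Hence line~5 is well defined and
\begin{equation}\label{eq:slack}
\Theta^c(\gamma_t)\le0\ \text{ for all }c,\qquad \gamma_t\,\Theta^{c_t}(\gamma_t)=0.
\end{equation}

\begin{theorem}\label{th:alg}
Let the pool of experts be finite and the backlog at most $\sigma$. For all $T$ and $i$, Protocol~\ref{pr:alg} satisfies
\[
L_T\le L_T(\mathcal E_i)+C\sigma\ln\frac1{w_0(i)},
\]
with $C=104$ for square-loss and $C=156$ for log-loss with experts' predictions in $(0,1/2]$.
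\end{theorem}

\begin{corollary}[Fixed-share]\label{cor:fs}
Under the conditions of Theorem~\ref{th:alg}, for each $\alpha\in(0,1)$ there is an algorithm such that, for all $T$ and all superexperts $\mathcal S$ with $k$ switches,
\[
L_T\le L_T(\mathcal S)+C\sigma\Bigl(\ln N+k\ln\frac{N-1}{\alpha}+(T-1-k)\ln\frac1{1-\alpha}\Bigr).
\]
Its updates take amortised time $O(\sigma N)$ per step. Each prediction is the solution of one monotone scalar equation, whose terms can be evaluated in time $O(\sigma N)$.
\end{corollary}

Under log-loss, probabilities close to one cause a further difficulty. The surprising outcome is then the normal one, and it is never reported. The main theorem covers this case, and all other mixable games, by a non-constructive argument.

\begin{theorem}\label{th:main}
For every $\eta$-mixable binary game, every finite or countable pool with prior $w_0$, and every $\sigma$, there is a strategy in Protocol~\ref{pr:anom} such that, whenever the backlog is at most $\sigma$,
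\[
L_T\le L_T(\mathcal E_i)+\frac{158\,\sigma}{\eta}\ln\frac1{w_0(i)}\qquad\text{for all $T$ and $i$.}
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $N\ge2$, $k\ge0$ and $T\ge4\sigma(k+1)\log_2N$. For log-loss and square-loss, the minimax regret in Protocol~\ref{pr:anom} with backlog at most $\sigma$, against superexperts with at most $k$ switches, is
\[
\Theta\Bigl(\sigma(k+1)\ln N+\sigma k\ln\frac{T}{\sigma k}\Bigr).
\]
The implied constants are absolute, and the second term is zero for $k=0$.
\end{corollary}

The lower bound already holds for fully labelled packs of size $\sigma$. Thus unbounded hidden delays and the absence of confirmations together cost only a constant factor.

\section{Competing with superexperts under revised labels}

Reports can also be mistaken and later withdrawn, and numerical labels are often revised many times. In this section the loss is square-loss and the outcomes lie in $[0,1]$.

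\begin{protocol}[Prediction with expert advice under revised labels]\label{pr:rev}~
\begin{tabbing}
\quad\=\kill
FOR $t=1,2,\ldots$\\
\> Nature shows a record $v_{t,1},\dots,v_{t,t-1}\in[0,1]$\\
\> Each expert $\mathcal E_i$ outputs $\xi_t(i)\in[0,1]$ or abstains\\
\> Learner outputs $\gamma_t\in[0,1]$\\
\> Nature chooses $y_t\in[0,1]$ in secret\\
END FOR
\end{tabbing}
\end{protocol}

An expert that abstains is charged the learner's loss. The {\em $q$-error} is at most $\sigma\ge1$ if
\[
\sum_{s<t}|y_s-v_{t,s}|^q\le\sigma\qquad\text{for all }t.
\]
A correct entry may later be spoiled, and no entry need ever be exact. In Protocol~\ref{pr:anom} the $1$-error of the record is at most the backlog.

\begin{theorem}\label{th:rev}
For every $q\in[1,2)$, $\sigma\ge1$ and finite or countable pool with prior $w_0$, there is a strategy in Protocol~\ref{pr:rev} such that, whenever the $q$-error is at most $\sigma$,
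\[
L_T\le L_T(\mathcal E_i)+\frac{900\,\sigma}{2-q}\ln\frac1{w_0(i)}\qquad\text{for all $T$ and $i$.}
\]
\end{theorem}

The strategy imputes a probability distribution to every label, including the next one. It chooses the least favourable imputation consistent with the records, after adding an entropy bonus, and predicts the imputed mean. The range of $q$ cannot be extended.

\begin{theorem}\label{th:two}
With two experts and $2$-error at most one, the minimax regret after $T$ steps of Protocol~\ref{pr:rev} is $\Theta(\ln T)$ as $T\to\infty$.
\end{theorem}

\begin{corollary}[Bound of the Variable-share type]\label{cor:vs}
Given $\sigma$ and $N\ge2$ base experts, there is a strategy such that, whenever the $1$-error is at most $\sigma$, for all $T$, all $k$ and all superexperts $\mathcal S$ with $k$ switches,
\[
L_T\le L_T(\mathcal S)+O\Bigl(\sigma(k+1)\ln N+\sigma k\ln\Bigl(2+\frac{L_T(\mathcal S)}{\sigma k}\Bigr)\Bigr).
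\]
\end{corollary}

\begin{corollary}[Unknown $\sigma$]\label{cor:unknown}
There is a single strategy whose regret to each $\mathcal E_i$ is $O\bigl(\sigma+\sigma\ln(1/w_0(i))\bigr)$ for every $\sigma\ge1$ that bounds the $1$-error.
\end{corollary}

Both corollaries apply to the square-loss game in Protocol~\ref{pr:anom}.

\section{Conclusions}

Constant regret in mixable binary games does not require normal labels to be confirmed. It is enough that boundedly many anomalies await a report at any time, and the optimal regret for log-loss and square-loss is proportional to their number. For square-loss the same holds under arbitrary revisions, and $\ell_2$ is the norm at which constant regret is lost.

The results are theoretical, and the constants are large. The strategies of Theorems~\ref{th:main} and~\ref{th:rev} are not claimed to be efficient. Except for square-loss, our strategies need a bound on the backlog. We do not know whether Theorem~\ref{th:main} holds for log-loss when labels can be revised in both directions.

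\section*{Appendix}

\noindent{\bf Proof of Theorem \ref{th:aa}}
\begin{proof}
Put $x=\tilde L(2)-\tilde L(1)$, so that the first expert has weight $w(x)=1/(1+e^{-\eta'x})$. Suppose that the experts' predictions lie in $[1/4,1/2]$ and differ by $\delta$. By Taylor expansion, in both games the learner predicts their weighted mean up to $O(\delta^2)$. Its loss minus the loss of $\mathcal E_2$ is therefore $-w(x)d+O(\delta^2)$, where $d=\lambda(y,\xi(2))-\lambda(y,\xi(1))$ is evaluated at the true outcome.

Nature repeats the following cycle, starting from $x=0$. First comes an unreported anomaly with $\xi(1)=1/4$ and $\xi(2)=1/4+\delta$. The true difference $d_1<0$ and the recorded difference $d_0>0$ are both of order $\delta$. Put $D=d_0-d_1$. Then $n$ normal steps move $x$ from $d_0$ to $-1$ in equal increments, with predictions that differ by $O(1/n)$. The anomaly is now reported, and $x$ jumps to $-1-D$. Another $n$ normal steps bring $x$ back to zero in equal increments.

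At the end of the cycle the record is correct, so the two experts have equal losses. The regret over the cycle is
\[
-w(0)d_1+\int_{-1}^{d_0}w-\int_{-1-D}^{0}w+O(\delta^2+1/n)=D\bigl(w(0)-w(-1)\bigr)+O(\delta^2+1/n).
\]
This is a positive constant once $\delta$ is small and then $n$ is large.
\end{proof}

\begin{lemma}\label{lem:colour}
If the backlog is at most $\sigma$, line~10 of Protocol~\ref{pr:alg} always finds a colour. Each anomaly therefore occurs after the previous report of its colour.
\end{lemma}
\begin{proof}
Sort the numbers $e^c$ as $e_1\ge\dots\ge e_\sigma$. We maintain the following claim: if $e_j>0$, then some step $x_j\ge e_j$ belongs to at least $j$ of the intervals $[s,\rho_s]$ coloured so far.

Let $[s,t]$ be the next interval, and let $j$ be the number of colours with $e^c\ge s$. For $l\le j$ we have $s\le x_l\le t$, so $x_l$ now belongs to at least $l+1$ intervals. Hence $j<\sigma$ and a colour is available. The new sorted list is $t,e_1,\dots,e_j,e_{j+2},\dots$, and the claim holds with the steps $t,x_1,\dots,x_j,x_{j+2},\dots$.
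\end{proof}

Call a pair $(\mu,r)$ {\em admissible} if $0\le\mu\le1$, $r\ge1/2$ and $|r-1|\mu\le1/2$. The next lemma shows that a reserve can pay for one late correction, whichever past step it concerns.

\begin{lemma}\label{lem:hedge}
Let $(\mu_t,r_t)$, $t=1,\dots,n$, be admissible. Put $a_t=\sqrt{r_t}-1$ and $\kappa=1/26$. Starting from $Y_0>0$ and $S_0=0$, define
\begin{equation}\label{eq:rec}
\begin{gathered}
Y_t=Y_{t-1}\bigl(1-\kappa\mu_t(2a_t+a_t^2/2)\bigr),\qquad
S_t=(1+\mu_t/2)S_{t-1}+(\kappa/2)\mu_ta_t^2Y_{t-1},\\
\theta_t=2\kappa a_tY_{t-1}-S_{t-1}/2.
\end{gathered}
\end{equation}
Then
\begin{enumerate}
\item[(a)] $Y_t+S_t=Y_{t-1}+S_{t-1}-\theta_t\mu_t$;
\item[(b)] $Y_t\ge Y_{t-1}e^{-\kappa(r_t-1)\mu_t}$;
\item[(c)] $r_s^\kappa Y_n\le Y_n+S_n+\theta_s$ for every $s\in\{1,\dots,n\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by adding the two recursions. For the other parts, drop the index $t$ from $\mu$, $r$ and $a$. Admissibility gives $a>-0.3$ and
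\[
\mu(2+a)^2\le2\mu(r+1)\le5.
\]
By convexity, $\mu(2+a/2)^2\le5$ as well.

(b) Put $z=\kappa(r-1)\mu=\kappa\mu a(2+a)$. Then $|z|\le1$ and $z^2\le5\kappa^2\mu a^2\le\kappa\mu a^2/2$. Hence $e^{-z}\le1-z+z^2\le Y_t/Y_{t-1}$. In particular $Y_t>0$, and $S_t$ is non-decreasing.

(c) By homogeneity assume $Y_{s-1}=1$, and put $X_t=Y_t-1$. We claim that
\begin{equation}\label{eq:move}
X_t^2\le4S_t\qquad\text{for }t\ge s-1.
\end{equation}
This holds at $t=s-1$. Write $X=X_{t-1}$, $Y=Y_{t-1}$ and $\Delta=Y_t-Y=-\kappa\mu Ya(2+a/2)$. For the induction step it suffices to show that
\begin{equation}\label{eq:step}
(X+\Delta)^2\le(1+\mu/2)X^2+2\kappa\mu a^2Y.
\end{equation}
If $Y\le2$, then $|X|\le1$ and
\[
2X\Delta=-4\kappa\mu XYa-\kappa\mu XYa^2\le\frac{\mu X^2}2+8\kappa^2\mu Y^2a^2+\kappa\mu Ya^2,\qquad
\Delta^2\le5\kappa^2\mu Y^2a^2.
\]
Since $13\kappa Y\le1$, this gives (\ref{eq:step}). If $Y>2$ and $a\ge0$, then $1<Y_t\le Y$ by (b), so $(X+\Delta)^2\le X^2$. If $Y>2$ and $a<0$, then $Y<2X$ and $0\le\Delta\le0.6\kappa\mu Y\le\mu X/5$, while $(1+\mu/5)^2\le1+\mu/2$. This proves (\ref{eq:move}).

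Now put $b=r_s^\kappa-1$, so that $1+a_s=(1+b)^{13}\ge2^{-1/2}$. Taylor's formula gives $a_s\ge13b+78\cdot2^{-1/2}b^2$, and hence $2\kappa a_s\ge b+2b^2$. By (\ref{eq:move}) and $S_{s-1}\le S_n$,
\[
bY_n=b+bX_n\le b+2b^2+X_n^2/8\le2\kappa a_s+S_n/2\le\theta_s+S_n.\qedhere
\]
\end{proof}

Put $\psi(y,\mu,r)=y\ln r-(r-1)\mu$.

\begin{lemma}\label{lem:ratio}
Let $y\in\{0,1\}$.
\begin{enumerate}
\item[(a)] If $\xi,\mu\in[0,1]$ and $r=1+(\xi-\mu)/2$, then $(\mu,r)$ is admissible and $(y-\mu)^2-(y-\xi)^2\le4\psi(y,\mu,r)$.
\item[(b)] Let $\mu\in[0,1/2]$, let $1-g\mu$ and $1+g(1-\mu)$ be non-negative, and let $r=1+g/6$. Then $(\mu,r)$ is admissible and $\ln(1+g(y-\mu))\le6\psi(y,\mu,r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $x=r-1\in[-1/2,1/2]$. Since $\ln(1+x)\ge x-x^2$, we have $4\psi\ge4x(y-\mu)-4x^2=(y-\mu)^2-(y-\xi)^2$.

(b) We have $g\ge-2$ and $|g|\mu\le1$, which gives admissibility. For $y=0$ the claim is $\ln(1-g\mu)\le-g\mu$. For $y=1$ put $p=1-\mu\ge1/2$. The function $6\ln(1+g/6)-g\mu-\ln(1+gp)$ vanishes at $g=0$, and its derivative in $g$ is
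\[
\frac{g\,(6p^2-1-g\mu p)}{(6+g)(1+gp)}.
\]
The second factor of the numerator is at least $6p^2-1-p=(2p-1)(3p+1)\ge0$. So the minimum is at $g=0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:alg}}
\begin{proof}
Put $r_t(i)=r(\xi_t(i),\gamma_t)$. For log-loss take $g=(\xi-\gamma)/(\gamma(1-\gamma))$, so that $\lambda(y,\gamma)-\lambda(y,\xi)=\ln(1+g(y-\gamma))$. By Lemma~\ref{lem:ratio}, in both games the pairs $(\gamma_t,r_t(i))$ are admissible.

Fix a colour $c$. Let $\mu_t=\gamma_t$ if $c_t=c$, and $\mu_t=0$ otherwise. Between two reports of colour $c$, each weight $w^c(i)$ follows the recursion for $Y$ in (\ref{eq:rec}) with the pairs $(\mu_t,r_t(i))$. The corresponding values of $S$ sum over $i$ to $S^c$, and those of $\theta_t$ sum to $\Theta^c(\gamma_t)$.

By (\ref{eq:slack}) and Lemma~\ref{lem:hedge}(a), the total $\sum_iw^c(i)+S^c$ is constant between these reports. By Lemma~\ref{lem:colour}, an anomaly credited to $c$ occurred after the last reset of $S^c$. Lemma~\ref{lem:hedge}(c) and (\ref{eq:slack}), applied at the step of that anomaly, show that line~11 does not increase the total. Hence $w^c(i)\le1$ at all times.

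Fix $T$. We may suppose that all outstanding anomalies are reported at step $T$, since this neither changes $\gamma_1,\dots,\gamma_T$ nor increases the backlog. Every step has then been used by one colour in line~8, and every anomaly by one colour in line~11. By Lemma~\ref{lem:hedge}(b),
\[
0\ge\sum_{c=1}^\sigma\ln w^c(i)\ge\sigma\ln w_0(i)+\kappa\sum_{t=1}^T\psi(y_t,\gamma_t,r_t(i)).
\]
Lemma~\ref{lem:ratio} now gives the constants $4/\kappa=104$ and $6/\kappa=156$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:fs}}
\begin{proof}
Apply Theorem~\ref{th:alg} to all superexperts of length $T$ with the Markov prior $N^{-1}(\alpha/(N-1))^k(1-\alpha)^{T-1-k}$. At step $t$ the algorithm needs only the total weight $w^c(i)$ of the superexperts with $i_t=i$. These totals do not depend on $T$. They pass from one step to the next by the share update
\[
w^c(i):=(1-\alpha)w^c(i)+\frac{\alpha}{N-1}\sum_{j\ne i}w^c(j).
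\]
A report of $s$ inserts the factor $r_s(i_s)^\kappa$ at step $s$. The totals of its colour are then recomputed over $[s,\rho_s]$ from the stored factors, in time $O(N(\rho_s-s+1))$. The intervals of one colour are disjoint, so all recomputations together take time $O(\sigma NT)$.
\end{proof}

\begin{lemma}\label{lem:prob}
Consider a finite probability space without null points, with a filtration $\F_1\subseteq\dots\subseteq\F_{H+1}$. Let $y_1,\dots,y_H$ be binary random variables. Suppose that each anomaly $t$ has a report time $\rho_t\in[t,H]$ with $\{y_t=1,\rho_t=u\}\in\F_{u+1}$, and that the backlog is always at most $\sigma$. Let $\Lambda_t\ge0$ be determined by $\F_t$ and $y_t$, with $\E[\Lambda_t\mid\F_t]\le1$. Then
\[
\E\prod_{t=1}^H\Lambda_t^{1/(158\sigma)}\le1.
\]
\end{lemma}
\begin{proof}
Put $p_{t,u}=\E[y_t\mid\F_u]$. Let $\tau_t$ be the first $u\ge t$ such that $p_{t,u}\le1/2$ or $t$ has been reported before step $u$. This is a stopping time, and $\tau_t\le H+1$. Put $A_t=\E[\Lambda_t\mid\F_{\tau_t}]$. We treat separately what happens before and after $\tau_t$.

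{\em Before $\tau_t$.} Call $t$ {\em pending} at $u$ if $t\le u<\tau_t$. The set of steps pending at $u$ is $\F_u$-measurable and contains at most $\sigma$ anomalies. The sum of $p_{t,u}$ over this set is thus at most $\sigma$, and the set has at most $2\sigma$ elements. Give each $t$ with $\tau_t>t$ the least class in $\{1,\dots,2\sigma\}$ not held by an earlier step pending at $t$. This class is $\F_t$-measurable. For each class $j$, put
\[
M^j_u=\prod_{t\le u\text{ of class }j}\E[\Lambda_t\mid\F_{\min(u,\tau_t)}].
\]
From $u$ to $u+1$ at most one existing factor changes, namely that of the step pending at $u$, and it makes a martingale step. Any new factor is at most one. So $M^j$ is a supermartingale with $M^j_1\le1$. Since $A_t\le1$ when $\tau_t=t$, we obtain
\begin{equation}\label{eq:before}
\prod_tA_t\le\prod_{j=1}^{2\sigma}M^j_{H+1},\qquad \E M^j_{H+1}\le1.
\end{equation}

{\em After $\tau_t$.} Call $t$ {\em released} if it has not been reported before step $\tau_t$. This event belongs to $\F_{\tau_t}$. If $t$ is not released, then $\Lambda_t=A_t$. If it is released, then $\nu_t:=p_{t,\tau_t}\le1/2$ and
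\[
\Lambda_t=A_t\bigl(1+g_t(y_t-\nu_t)\bigr).
\]
Here $g_t=0$ if $A_t\nu_t=0$. Otherwise $g_t=(\Lambda_t(1)-\Lambda_t(0))/A_t$, where $\Lambda_t(y)$ is the value of $\Lambda_t$ for $y_t=y$ on the current atom of $\F_t$. Lemma~\ref{lem:ratio}(b) applies, and with $r_t=1+g_t/6$ it gives
\begin{equation}\label{eq:after}
\Lambda_t\le A_te^{6\psi(y_t,\nu_t,r_t)}.
\end{equation}

Colour the anomalies as in Lemma~\ref{lem:colour}. Let $z_t^c$ indicate that $t$ is an anomaly of colour $c$, and put $\mu_t^c=\E[z_t^c\mid\F_{\tau_t}]$. For released $t$ we have $\sum_cz^c_t=y_t$ and $\sum_c\mu^c_t=\nu_t$, so each pair $(\mu_t^c,r_t)$ is admissible.

For each $c$, start from $(Y,S)=(1,0)$ and do the following for $u=1,\dots,H+1$. First apply (\ref{eq:rec}) with the pair $(\mu^c_t,r_t)$ for each released $t$ with $\tau_t=u$, in increasing order of $t$. Denote the corresponding value of $\theta$ by $\theta_t^c$. Then, if a released anomaly $s$ of colour $c$ is reported at step $u$, replace $(Y,S)$ by $(r_s^\kappa Y,0)$. Let $Y^c$ be the final value of $Y$.

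A released anomaly $s$ has $s\le\tau_s\le\rho_s$. Its pair was therefore processed after the previous reset of its colour, and Lemma~\ref{lem:hedge}(a,c) gives
\[
Y^c\le1+\sum_{t\text{ released}}\theta^c_t(z_t^c-\mu_t^c).
\]
On the event $\tau_t=u$, the value $\theta^c_t$ depends only on pairs released by time $u$ and on reports made before step $u$. It is thus $\F_{\tau_t}$-measurable, and $\E Y^c\le1$. By Lemma~\ref{lem:hedge}(b),
\[
\prod_{c=1}^\sigma Y^c\ge\exp\Bigl(\kappa\sum_{t\text{ released}}\psi(y_t,\nu_t,r_t)\Bigr).
\]
Together with (\ref{eq:before}) and (\ref{eq:after}), this yields
\[
\prod_t\Lambda_t\le\prod_{j=1}^{2\sigma}M^j_{H+1}\prod_{c=1}^\sigma(Y^c)^{156}.
\]
The right-hand side is a product of $158\sigma$ non-negative factors, each with mean at most one. The inequality of arithmetic and geometric means completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:main}}
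\begin{proof}
Put $M=158\sigma$. The learner's {\em view} at step $t$ consists of the experts' predictions up to $t$ and the reports made at each earlier step. A strategy maps views to $\Gamma$, and the set of strategies is compact in the product topology.

A {\em constraint} consists of a finite play of nature and the experts, of some length $T$ and with backlog at most $\sigma$, together with an expert $i$ whose loss on it is finite. As before, we may assume that all its anomalies are reported by step $T$. The constraint requires
\[
f:=L_T-L_T(\mathcal E_i)+(M/\eta)\ln w_0(i)\le0.
\]
This is a closed condition on the strategy. It therefore suffices to satisfy any finite family of constraints $f_1,\dots,f_m$, with experts $i_1,\dots,i_m$.

Let $U\subseteq\mathbb R^m$ be the set of vectors that dominate $(f_1,\dots,f_m)$ for some strategy. It is non-empty, closed, bounded below, and closed under increasing coordinates. It is convex by (\ref{eq:mix}) and Jensen's inequality. Suppose that $0\notin U$. Then there is a probability vector $P$ with $\inf_{v\in U}\langle P,v\rangle>0$. Since $U$ is bounded below, we may take all coordinates of $P$ to be positive.

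Draw $J$ from $P$ and follow the play of constraint $J$. Pad the plays with normal steps to a common length $H$. Let $\F_t$ reveal the view at step $t$ while the play lasts, and reveal $J$ once it has ended. Consider the strategy that predicts a minimiser $\gamma_t$ of $\E[\lambda(y_t,\gamma)\mid\F_t]$. Its losses are finite in all $m$ plays. Put
\[
\Lambda_t^i=e^{\eta(\lambda(y_t,\gamma_t)-\lambda(y_t,\xi_t(i)))}
\]
during the play, and $\Lambda^i_t=1$ afterwards. Apply (\ref{eq:mix}) to $\gamma_t$ and $\xi_t(i)$. Since $\gamma_t$ is a minimiser, $\E[\ln(1-x+x\Lambda^i_t)\mid\F_t]\le0$ for all $x\in[0,1)$. Differentiating at $x=0$ gives $\E[\Lambda_t^i\mid\F_t]\le1$. By Jensen's inequality and Lemma~\ref{lem:prob},
\[
\E f_J=\frac M\eta\,\E\ln\Bigl(w_0(i_J)\prod_t(\Lambda_t^{i_J})^{1/M}\Bigr)
\le\frac M\eta\ln\sum_iw_0(i)\,\E\prod_t(\Lambda^i_t)^{1/M}\le0.
\]
This contradicts the choice of $P$.
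\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:minimax}}
\begin{proof}
Let $\ell<1$ be the loss of the prediction $1/2$, which is $\ln2$ or $1/4$.

{\em Upper bound.} For $k=0$ use Theorem~\ref{th:main} directly. For $k\ge1$, cut time into $\lceil T/\sigma\rceil$ blocks of at most $\sigma$ steps. Modify each superexpert so that it predicts $1/2$ in every block containing one of its switches. This adds at most $k\sigma$ to its loss. There are at most $N^{k+1}(e\lceil T/\sigma\rceil/k)^k$ modified superexperts. Apply Theorem~\ref{th:main} with the uniform prior on them.

{\em Lower bound.} Nature uses at most $n=\lfloor T/\sigma\rfloor$ packs of $\sigma$ steps. All outcomes in a pack equal one fresh fair coin, and anomalies are reported at the end of the pack. The learner's expected loss is at least $\ell$ on each of these steps. On the remaining steps the outcome and all experts' predictions are zero.

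First use $k+1$ groups of $\lfloor\log_2N\rfloor$ packs, and let the experts predict all possible patterns of coins within each group. Some superexpert has zero loss, so the expected regret is at least $\ell\sigma(k+1)\lfloor\log_2N\rfloor$.

For $k\ge1$, use instead $j=\lceil k/2\rceil$ groups of $b=\lfloor n/j\rfloor\ge4$ packs. Put $s=\lfloor\log_4b\rfloor$ and mark $2^s$ disjoint runs of $s$ consecutive packs in each group. With probability at least $1-1/e$, a given group has a marked run consisting only of anomalies. In each group $\mathcal E_2$ predicts $1$ until the end of the first such run, and $1/2$ afterwards. The other experts predict $1/2$. Consider the superexpert that follows $\mathcal E_2$ from the start of that run to the end of its group, and follows $\mathcal E_1$ elsewhere in the groups. It needs at most $2j-1\le k$ switches. The expected regret to it is at least $(1-1/e)\ell\sigma js=\Omega(\sigma k\ln(T/(\sigma k)))$.

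The larger of the two lower bounds is at least half their sum.
\end{proof}

Let $\mathcal P$ be the set of probability distributions on $[0,1]$. It is compact in the weak topology. Write $m(P)$ for the mean of $P$.

\begin{lemma}\label{lem:entropy}
Let $q\in[1,2)$ and $\varepsilon=2-q$. There is a continuous function $h:\mathcal P\to[0,1]$ with the following property. Along every segment $P_x=(1-x)P_0+xP_1$, $0<x<1$, it is twice differentiable in $x$, and for all $v\in[0,1]$
\[
(h')^2\le-h'',\qquad (m')^2\le\frac{27}{\varepsilon}\,(-h'')\int|y-v|^q\,dP_x(y).
\]
\end{lemma}
\begin{proof}
Let $y\sim P$, let $b\in(0,1]$ have density $\varepsilon b^{\varepsilon-1}$, and let $U$ be uniform on $[-1,1]$, all independent. Put $z=y+bU$. With respect to $dQ=\varepsilon b^{\varepsilon-1}db\,dz$, the pair $(b,z)$ has density $\bar P(b,z)=P([z-b,z+b])/(2b)$. The mutual information between $y$ and $(b,z)$ is
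\[
I(P)=-\int\bar P\ln(2b\bar P)\,dQ.
\]
The integrand is non-negative. For fixed $b$ its integral over $z$ is at most $\ln(3/(2b))$, because $z\in[-1,2]$. Hence
\[
0\le I\le\ln(3/2)+1/\varepsilon\le J:=3/(2\varepsilon).
\]
Under weak convergence, $\bar P(b,z)$ converges for every $b$ and almost every $z$. Dominated convergence, first in $z$ and then in $b$, shows that $I$ is continuous.

Along a segment, $|\bar P_1-\bar P_0|\le\bar P_x/\min(x,1-x)$. We may therefore differentiate under the integral, and
\[
-I''=\chi^2:=\int\frac{(\bar P_1-\bar P_0)^2}{\bar P_x}\,dQ.
\]
Put $h=\ln(1+I/J)$. Then $-h''=(h')^2+\chi^2/(J+I)\ge(h')^2+\varepsilon\chi^2/3$. It remains to prove
\begin{equation}\label{eq:cr}
(m')^2\le9\chi^2\int|y-v|^q\,dP_x(y).
\end{equation}

Define $\varphi(b,w)=\operatorname{sign}(w)|w|^{1-\varepsilon}$ if $|w|>2b$, and $\varphi(b,w)=0$ otherwise. Fix $d\in[-1,1]$ and put $w=d+bU$. If $\varphi(b,w)\ne0$, then $b<|d|$, $|w|\le2|d|$, and $w$ has the sign of $d$. The substitution $b=|d|b'$ shows that $\E\varphi(b,d+bU)=cd$, where $c=\E\varphi(b,1+bU)$. The event $b<1/3$ alone gives $c\ge3^{-\varepsilon}(2/3)^{1-\varepsilon}=2^{1-\varepsilon}/3$. Also
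\[
\E\varphi(b,d+bU)^2\le|d|^\varepsilon(2|d|)^{2-2\varepsilon}\le9c^2|d|^q.
\]
Taking $d=y-v$, we get $m'=c^{-1}\int\varphi(b,z-v)(\bar P_1-\bar P_0)\,dQ$. The Cauchy--Schwarz inequality gives (\ref{eq:cr}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:rev}}
\begin{proof}
Put $\varepsilon=2-q$ and $\beta=\varepsilon/(900\sigma)$. Let $K_t$ be the set of all $\mathbf P=(P_1,\dots,P_t)\in\mathcal P^t$ such that
\[
\sum_{s<u}\int|y-v_{u,s}|^q\,dP_s(y)\le\sigma\qquad\text{for all }u\le t.
\]
This set is convex, compact and known to the learner at step $t$. It is contained in $K_{t-1}\times\mathcal P$, and it contains the point masses at the true outcomes. With the convention $v_{t,t}=0$, every $\mathbf P\in K_t$ satisfies
\begin{equation}\label{eq:ball}
\sum_{s\le t}(m(P_s)-v_{t,s})^2\le\sum_{s\le t}\int|y-v_{t,s}|^q\,dP_s(y)\le2\sigma.
\end{equation}

Fix an expert $i$. Put $g_s=\xi_s(i)-\gamma_s$, or $g_s=0$ if the expert abstains. For a set $B$ of steps up to $t$ define
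\[
V_B=\sum_{s\in B}g_s^2,\qquad
G_B(\mathbf P)=\sum_{s\in B}\bigl(2g_s(m(P_s)-\gamma_s)-g_s^2\bigr),\qquad
F_B(\mathbf P)=G_B(\mathbf P)+\sum_{s\in B}g_s^2\,\frac{1+h(P_s)}2.
\]
Thus $G_B(\mathbf P)$ is the regret on $B$ if the outcomes are $m(P_s)$. We need two facts.

{\em (i) If $V_B\le129\sigma$, then $e^{\beta F_B}$ is concave on $K_t$.} Along a segment in $K_t$ we have
\[
F_B'=\sum_{s\in B}(2g_sm_s'+g_s^2h_s'/2),\qquad -F_B''=\sum_{s\in B}g_s^2(-h_s'')/2.
\]
Lemma~\ref{lem:entropy} with $v=v_{t,s}$, the Cauchy--Schwarz inequality and (\ref{eq:ball}) give
\[
|F_B'|\le\sqrt{-F_B''}\,\Bigl(\sqrt{432\sigma/\varepsilon}+\sqrt{V_B/2}\Bigr)\le\sqrt{-F_B''/\beta}.
\]
So $F_B''+\beta(F_B')^2\le0$, as required.

{\em (ii) If $V_B\ge128\sigma$, then $\max_{K_t}G_B\le\min_{K_t}F_B$.} By (\ref{eq:ball}), the oscillation of $G_B$ on $K_t$ is at most $4\sqrt{2\sigma V_B}\le V_B/2$. On the other hand $F_B\ge G_B+V_B/2$.

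For each expert the strategy keeps a number $C_i$, initially zero, and a block $B_i$, initially empty. Below, $V_{B_i}$, $G_{B_i}$ and $F_{B_i}$ refer to expert $i$. The strategy maintains $V_{B_i}<128\sigma$ and, after step $t$,
\begin{equation}\label{eq:pot}
\Phi(\mathbf P):=\sum_iw_0(i)\,e^{\beta(C_i+F_{B_i}(\mathbf P))}\le1\qquad\text{for all }\mathbf P\in K_t.
\end{equation}

At step $t$, add $t$ to every block and regard $\Phi$ as a function of $\mathbf P\in K_t$ and of the candidate prediction $\gamma\in[0,1]$. The exponents are bounded uniformly in $i$, so this function is continuous. By (i) it is concave in $\mathbf P$. Map each $\gamma$ to the set of values $m(P_t)$ over all maximisers $\mathbf P$. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem there are a number $\gamma_t$ and a maximiser $\mathbf P^*$ for $\gamma_t$ with $m(P^*_t)=\gamma_t$. The learner predicts this $\gamma_t$.

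At $\mathbf P^*$, step $t$ contributes $g_t^2(h(P_t^*)-1)/2\le0$ to each $F_{B_i}$. The maximum of $\Phi$ is therefore at most the previous potential at $(P^*_1,\dots,P^*_{t-1})\in K_{t-1}$, which is at most one. Next, for each $i$ with $V_{B_i}\ge128\sigma$, add $\max_{K_t}G_{B_i}$ to $C_i$ and empty the block. By (ii) this preserves (\ref{eq:pot}).

For every $\mathbf P\in K_T$ we now have
\begin{equation}\label{eq:allP}
G_{\{1,\dots,T\}}(\mathbf P)\le C_i+F_{B_i}(\mathbf P)\le\beta^{-1}\ln(1/w_0(i)).
\end{equation}
Taking the point masses at the true outcomes proves the theorem.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:two}}
\begin{proof}
Let $T\ge3$. For the upper bound put $q=2-1/\ln T$. For $x\in[0,1]$ we have $x^q\le ex^2+1/T$, so the $q$-error is at most $4$. Theorem~\ref{th:rev} gives regret $O(\ln T)$.

For the lower bound let $Z_1,\dots,Z_T$ be independent standard normal variables. Put $a=1/(11\sqrt{\ln T})$ and
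\[
y_s=\frac12+a\sum_{u=s}^T\frac{Z_u}{u-s+1}.
\]
Let $v_{t,s}$ be the same expression restricted to $u<t$ and then clipped to $[0,1]$.

Before clipping, the error of the record at step $t$ is $aA(Z_t,\dots,Z_T)^\top$, where $A$ is a submatrix of $(1/(i+j))_{1\le i,j\le T}$. The operator norm of $A$ is at most $\pi$ by Hilbert's inequality, and its squared Frobenius norm is at most $1+\ln T$. An $L$-Lipschitz function of a standard normal vector exceeds its mean by $Lx$ with probability at most $e^{-x^2/2}$. So, except with probability $T^{-4}$, the error has Euclidean norm at most
\[
a\bigl(\sqrt{1+\ln T}+\pi\sqrt{8\ln T}\bigr)\le1.
\]
Each $y_s$ has variance at most $a^2\pi^2/6$ and lies in $[0,1]$ except with probability $2T^{-4}$. When it does, clipping only reduces the error. The play is thus legal except with probability $3T^{-3}$.

Put $X=\sum_s(y_s-1/2)=a\sum_uH_uZ_u$, where $H_u$ is the $u$th harmonic number. The experts predict $1/2\pm\delta$ with $\delta=\E|X|/T$, which is below $1/2$ for large $T$. The better expert has loss $\sum_s(y_s-1/2)^2-2\delta|X|+T\delta^2$. The outcome $y_t$ has mean $1/2$ and is independent of the records shown up to step $t$. Hence the regret $R$ of any strategy satisfies
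\[
\E R\ge2\delta\,\E|X|-T\delta^2=\frac{2a^2}{\pi T}\sum_{u=1}^TH_u^2=\Omega(\ln T).
\]
Since $\E R^2=O(T^2)$, illegal plays contribute $O(T^{-1/2})$ to this expectation. So some legal play has regret $\Omega(\ln T)$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:vs}}
\begin{proof}
Let $\tilde L_t$ be the learner's loss on the steps before $t$, evaluated on the record shown at step $t$. Then $|\tilde L_t-L_{t-1}|\le2\sigma$. Put $j(t)=\lfloor\max_{u\le t}\tilde L_u/\sigma\rfloor$. The learner's true loss on the steps with any one value of $j(t)$ is at most $6\sigma$, and $j(T)\le L_T/\sigma+2$.

Introduce a new expert for each $k\ge0$, each sequence of integers $0=j_0\le j_1\le\dots\le j_k$, and each sequence of base experts $i_0,\dots,i_k$. It abstains when $j(t)\in\{j_1,\dots,j_k\}$. Otherwise it follows $i_l$, where $l$ is the number of $j_1,\dots,j_k$ below $j(t)$. Give it the weight
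\[
(2N)^{-k-1}\prod_{l=1}^k\frac1{(j_l-j_{l-1}+1)(j_l-j_{l-1}+2)}.
\]
These weights sum to one. Apply Theorem~\ref{th:rev} with $q=1$ to this pool.

Given $\mathcal S$, take its successive base experts and the values of $j(t)$ at its switches. The corresponding new expert has loss at most $L_T(\mathcal S)+6\sigma k$. By concavity of the logarithm, $R=L_T-L_T(\mathcal S)$ satisfies
\[
R\le6\sigma k+900\sigma\Bigl((k+1)\ln(2N)+2k\ln\Bigl(4+\frac{L_T(\mathcal S)+R}{\sigma k}\Bigr)\Bigr),
\]
where the last term is absent for $k=0$. For $R>0$ the last logarithm is at most $\ln(4+L_T(\mathcal S)/(\sigma k))+\ln(1+R/(\sigma k))$. The claim follows from $1800\ln(1+x)\le x/2+O(1)$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:unknown}}
\begin{proof}
Run the strategy of Theorem~\ref{th:rev} with $q=1$. At step $t$, replace $\sigma$ by the least number in $\{1,2,4,\dots\}$ for which $K_t$, defined from all records so far, is non-empty. Whenever this number changes, reset all $C_i$ and $B_i$.

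Let the values used up to step $T$ be $\sigma_1<\dots<\sigma_n<2\sigma$, and let their phases end at $t_1<\dots<t_n=T$. Let $m^j$ be the vector of means of some point of $K_{t_j}$. By (\ref{eq:allP}), the regret in phase $j$ for the outcomes $m^j$ is at most $900\sigma_j\ln(1/w_0(i))$.

Let $m^{n+1}$ be the true outcomes, and put $\sigma_{n+1}=\sigma$ and $t_0=0$. Comparing both vectors with the record at step $t_j$ shows that $m^j$ and $m^{j+1}$ differ by at most $\sigma_j+\sigma_{j+1}+1$ in $\ell_1$ on the first $t_j$ coordinates. Write $R_t(m)$ for the regret of the first $t$ predictions for outcomes $m$. It is $2$-Lipschitz in $\ell_1$, so
\[
R_{t_j}(m^{j+1})\le R_{t_{j-1}}(m^j)+900\sigma_j\ln\frac1{w_0(i)}+2(\sigma_j+\sigma_{j+1}+1).
\]
Summing over $j$ and using $\sigma_1+\dots+\sigma_n<4\sigma$ completes the proof.
\end{proof}

\end{document}
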